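# A SHARP THRESHOLD FOR SUPERLINEAR CONVERGENCE OF STRUCTURED BFGS WITH A DISCONTINUOUS KNOWN HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured BFGS methods for minimizing $k+u$ when the available Hessian of $k$ is discontinuous at the solution, as it is for quadratic penalties without strict complementarity. We assume that $\nabla k$ is semismooth of positive order, that $u$ has a Hölder continuous Hessian, and that the limiting Hessians of the objective are positive definite. Let $\kappa$ be the best common bound on their condition numbers obtainable by a linear change of variables. We prove that the structured "plus" update with unit steps is locally q-superlinearly convergent, in every dimension, if $\kappa<1+2/\sqrt5$. The conclusion can fail at equality. For every larger bound we construct a strongly convex piecewise quadratic in two variables on which convergence is only linear from an open set of initial data, including arbitrarily accurate data. The structured "minus" update can fail with $\kappa$ arbitrarily close to one.

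**Key words.** structured quasi-Newton, BFGS, semismooth gradient, penalty function, superlinear convergence

**AMS subject classifications.** 90C53, 90C30, 49J52

## 1. Introduction and motivation.

We consider problems of the form

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=k(x)+u(x),\tag{1}$$

where a Hessian $K(x)$ of $k$ can be evaluated, while $u$ supplies only gradients. Petra, Chiang, and Anitescu [13] derived two structured BFGS updates for (1), called $B^P$ and $B^M$. They proved that both are locally superlinearly convergent when the Hessians are Lipschitz continuous at the solution.

Their motivating applications use penalty and Lagrangian formulations. An inequality $c(x)\le0$ typically contributes a multiple of $\max\{0,c(x)\}^2$. The Hessian of this term is easy to evaluate, but it jumps at $c(x)=0$, and the solution lies there when strict complementarity fails. Newton's method tolerates such jumps [14], and $B^P$ inserts the current $K(x)$ exactly. It is therefore natural to ask whether the *known* Hessian needs to be continuous at all.

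The answer depends on the size of the jump. In section 2 we measure it by a number $\kappa\ge1$, which equals one whenever the Hessian is continuous, however ill conditioned. The critical value is

$$\kappa^*=\cot^2(\pi/5)=1+2/\sqrt5\approx1.894 .$$

In section 3 we assume semismoothness of positive order and positive definite limiting Hessians. We prove that unit-step $B^P$ is locally q-superlinearly convergent if $\kappa<\kappa^*$, with error eventually below $\exp(-ci^2/n)$ after $i$ steps.

In section 4 we give counterexamples in two variables. Above $\kappa^*$, superlinear convergence can fail for piecewise quadratics, from open sets of initial data, with positive definite matrices and unit steps satisfying the Wolfe conditions. It can also fail at $\kappa^*$ itself, on a function for which ordinary BFGS is locally superlinear. Thus exact second-order information can make BFGS asymptotically slower. The update $B^M$ can fail for $\kappa$ arbitrarily close to one, which separates the two updates of [13].

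Local theory for structured updates goes back to [5, 6], and limited-memory versions of $B^P$ and $B^M$ appear in [3]. The analyses in [5, 6, 13] use bounded deterioration [2] in the norm defined by the Hessian at the solution. No single such norm exists in our setting, and Proposition 14 shows that bounded deterioration can fail. For nonsmooth equations, the superlinear results of [8] require differentiability at the solution. The splitting methods of [7, 12, 16] avoid this requirement, but their secant updates do not involve the generalized derivative of the nonsmooth part. In $B^P$ that derivative enters the update, which is the source of the threshold. Explicit rates of the form $(C/i)^{i/2}$ are known for smooth unstructured problems [9, 15]. To our knowledge, $B^P$ and $B^M$ have not been analyzed with a discontinuous $K$.

Our proof uses logarithmic determinants, as do Byrd and Nocedal [4], but applies them to the error in the approximation, at all scales simultaneously.

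*Notation.* Norms are Euclidean or spectral, $\sigma_j(E)$ are singular values, and $S_p(E)=\sum_j\sigma_j(E)^p$. We write $\angle(x,z)\in[0,\pi/2]$ for the angle between the lines spanned by nonzero vectors. It satisfies the triangle inequality. The letter $C$ denotes constants that may change from line to line.

## 2. Structured updates with a discontinuous known Hessian.

Let $A_i$ be a symmetric approximation of the missing Hessian. The iteration is

$$B_i=K(x_i)+A_i,\qquad s_i=-B_i^{-1}\nabla f(x_i),\qquad x_{i+1}=x_i+s_i,$$

and it stops if it reaches the solution. Put

$$\bar y_i=\nabla u(x_{i+1})-\nabla u(x_i),\quad y_i=\bar y_i+K(x_{i+1})s_i,\quad \mathbb B(s,y,M)=\frac{yy^T}{s^Ty}-\frac{Mss^TM}{s^TMs}.$$

The updates $B^P$ and $B^M$ are, respectively,

$$A_{i+1}=A_i+\mathbb B\big(s_i,y_i,A_i+K(x_{i+1})\big),\tag{2}$$

$$B_{i+1}=B_i+\mathbb B(s_i,y_i,B_i).\tag{3}$$

**ASSUMPTION 1.** *We have $\nabla f(x_*)=0$, and $K(x)$ is symmetric and bounded near $x_*$. There are a symmetric matrix $U$ and constants $L>0$, $\nu\in(0,1]$ such that, near $x_*$,*

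$$\|\nabla k(x)-\nabla k(x_*)-K(x)(x-x_*)\|\le L\|x-x_*\|^{1+\nu},$$
$$\|\nabla u(x)-\nabla u(x_*)-U(x-x_*)\|\le L\|x-x_*\|^{1+\nu}.$$

**ASSUMPTION 2.** *The set $\mathcal G$ of limit points of $G(x):=K(x)+U$, as $x\to x_*$ with $x\ne x_*$, consists of positive definite matrices.*

The first inequality is the usual estimate for semismoothness of order $\nu$ [14]. It holds with $\nu=1$ for quadratic penalties of smooth inequalities. The second holds if $u$ has a Hölder continuous Hessian. We define

$$\kappa=\inf_{Q\succ0}\ \max_{G\in\mathcal G}\ \frac{\lambda_{\max}(Q^{-1}G)}{\lambda_{\min}(Q^{-1}G)}.\tag{4}$$

For example, one penalty term gives $\mathcal G=\{G,G+aa^T\}$. Taking $Q$ to be the geometric mean of these matrices shows that $\kappa\le(1+a^TG^{-1}a)^{1/2}$.

We need the classical scale-vector form of the update (see [5]).

**LEMMA 3.** *Let $M=A+\hat K\succ0$, $y=\bar y+\hat Ks$, $s^Ty>0$, and $A_+=A+\mathbb B(s,y,M)$. Define*

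$$v=y+\Big(\frac{s^Ty}{s^TMs}\Big)^{1/2}Ms,\qquad P=I-\frac{vs^T}{s^Tv},\qquad \delta=\bar y-Us .$$

*Then*

$$A_+-U=P(A-U)P^T+\Delta,\qquad \Delta=\frac{\delta v^T+v\delta^T}{s^Tv}-\frac{(s^T\delta)\,vv^T}{(s^Tv)^2}.\tag{5}$$

*Proof.* Both sides of the first identity are symmetric and map $s$ to $\delta$. If $v^Tz=0$, then $z^T\mathbb B(s,y,M)z=0$ and $P^Tz=z$. Hence both sides agree with $A-U$ as quadratic forms on $v^\perp$. Since $s\notin v^\perp$, they are equal. ∎

We call $P=I-vs^T/(s^Tv)$ a *$b$-projection for $s$* if $\angle(v,s)\le b$. Its range is $s^\perp$, and $\|P\|\le\sec b$. For $b\le\pi/8$, the matrix $\Delta$ has rank at most two and $\|\Delta\|\le4\|\delta\|/\|s\|$. The same bounds apply to $PEP^T-E$ for symmetric $E$, since this matrix is $\Delta$ with $\delta=-Es$.

## 3. Local superlinear convergence.

A jump in $K$ has two effects. It makes the projection in (5) oblique, and it turns the next step away from $(A_i-U)s_i$. We bound the first effect by an angle $b$ and the second by an angle $a$. In sections 3.1 and 3.2 we assume

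$$a,b\ge0,\qquad a+4b<\pi/2,\tag{6}$$

and constants depend only on $a$ and $b$.

### 3.1. Contraction of volumes.

Let $J(T,W)$ be the factor by which a linear map $T$ multiplies volume on a subspace $W$, with $J(T,\{0\})=1$.

**LEMMA 4.** *Let $P$ and $P'$ be $b$-projections for $s$ and $s'$. Then $J(P,W)\le\sec b$ for every $W$. If $W$ contains a nonzero $z$ with $\angle(z,s')\le a$, then*

$$J(P'P,W)\le q(a,b):=\frac{1+\sin(a+2b)}{2\cos^2b}<1 .$$

*Proof.* Normalize so that $\|s\|=1$ and $v=s+h$, where $h\perp s$ and $\|h\|\le\tan b$. Suppose $J=J(P,W)>0$. We claim that there is $\phi\in[0,\pi/2]$ such that

$$J\le\cos(\phi-b)/\cos b\tag{7}$$

and every line in $W$ is within angle $\phi$ of a line in $PW$.

If $W\perp s$, take $\phi=0$. Otherwise let $Z=W\cap s^\perp$, let $w\in W$ be a unit vector orthogonal to $Z$, and let $\Pi$ project orthogonally onto $Z^\perp$. Since $P$ fixes $Z$, we have $\Pi Pw=J\hat w$ for a unit vector $\hat w\perp s$, and $PW=Z\oplus\operatorname{span}\hat w$. Put $\phi=\angle(w,\hat w)$. The assertion about lines follows, and $|s^Tw|\le\sin\phi$. Taking the inner product of $J\hat w=w-(s^Tw)(s+\Pi h)$ with $\hat w$ gives $J\le\cos\phi+\sin\phi\tan b$, which is (7).

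For the second statement we may assume $J(P'P,W)>0$. Apply the claim again to $P'$ and $PW$, obtaining $\phi'$. Then $z$ is within angle $\phi+\phi'$ of a line in $P'PW\subset s'^\perp$. Hence $\phi+\phi'\ge\pi/2-a$, and

$$J(P'P,W)\le\frac{\cos(\phi-b)\cos(\phi'-b)}{\cos^2b}\le\frac{1+\cos(\phi+\phi'-2b)}{2\cos^2b}\le q(a,b).$$

Finally, (6) gives $\sin(a+2b)<\cos2b$, so $q(a,b)<1$. ∎

### 3.2. A substitute for bounded deterioration.

For $t>0$ define

$$\Phi_t(E)=\sum_j\log\big(1+t\sigma_j(E)\big).$$

Rotfel'd's theorem [1, Theorem IV.2.14] states that $X\mapsto\sum_jg(\sigma_j(X))$ is subadditive for every concave $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. In particular, $\Phi_t$ is subadditive.

**LEMMA 5.** *There are $\theta,c\in(0,1)$ and $M\ge1$ with the following properties. Let $E$ be symmetric, let $P,P'$ be as in Lemma 4, let $\|s\|=1$, and put $w=\|Es\|$.*

(i) *We have $\Phi_t(PEP^T)\le\Phi_t(E)+\min\{1,\,2\log(1+4tw)\}$.*

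(ii) *If $tw\ge M$, $\|r\|\le\theta w$, and $\angle(s',Es+r)\le a$, then $\Phi_t(P'PEP^TP'^T)\le\Phi_t(E)-2c$.*

*Proof.* Write $E=\sum_j\lambda_jo_jo_j^T$ with orthonormal $o_j$. For an index set $X$, let $W_X$ be the span of $\{o_j:j\in X\}$. In terms of exterior powers and the trace norm, $e^{\Phi_t(E)}=\sum_mt^m\|{\wedge^m}E\|_1$. Moreover, $\wedge^m(TET^T)$ is a sum over $|X|=m$ of rank-one matrices with trace norms $J(T,W_X)^2\prod_{j\in X}|\lambda_j|$. The triangle inequality gives

$$e^{\Phi_t(TET^T)-\Phi_t(E)}\le\mathbb E\,J(T,W_X)^2,\tag{8}$$

where the random set $X$ contains each $j$ independently with probability $t|\lambda_j|/(1+t|\lambda_j|)$.

(i) The first bound follows from (8) and $\sec^2b<2$. The second follows from subadditivity, because $PEP^T-E$ has rank at most two and norm at most $4w$.

(ii) Choose $\theta$ so that $a'=a+2\arcsin\theta$ satisfies $a'+4b<\pi/2$. Let $z$ be the orthogonal projection of $Es$ onto $W_X$. Then

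$$\mathbb E\|Es-z\|^2=\sum_j\frac{\lambda_j^2(o_j^Ts)^2}{1+t|\lambda_j|}\le\frac1t\sum_j|\lambda_j|(o_j^Ts)^2\le\frac wt .$$

Outside an event of probability at most $1/(\theta^2M)$, we therefore have $\|Es-z\|\le\theta w$, and hence $\angle(z,s')\le a'$. By Lemma 4 and $\sec^4b<2$,

$$\mathbb E\,J(P'P,W_X)^2\le q(a',b)^2+2/(\theta^2M).$$

This is less than one for large $M$, and (8) completes the proof. ∎

At a fixed $t$, the potential can increase at steps with $tw<M$. Integration over $t$ absorbs these increases.

**PROPOSITION 6.** *For $0\le i<N$, let $E_{i+1}=P_iE_iP_i^T+\Delta_i$. Here $E_0$ and $\Delta_i$ are symmetric, $P_i$ is a $b$-projection for $s_i$, $\operatorname{rank}\Delta_i\le2$, and $\|\Delta_i\|\le\eta_i$. Suppose that, for $i<N-1$, there are vectors $r_i$ with*

$$\|r_i\|\le\eta_i\|s_i\|,\qquad \angle(s_{i+1},E_is_i+r_i)\le a .$$

*Put $w_i=\|E_is_i\|/\|s_i\|$. There are $p_0,C>0$, depending only on $a,b$, such that for $0<p\le p_0$,*

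$$S_p(E_N)+p\sum_{i<N}w_i^p\le C\Big(S_p(E_0)+\sum_{i<N}\eta_i^p\Big).\tag{9}$$

*Proof.* Fix $t$, and call $i$ *active* if $tw_i\ge M$ and $\eta_i\le\theta w_i$. Scan the indices in increasing order. On reaching an active $i<N-1$, form the block $\{i,i+1\}$ and continue at $i+2$. Otherwise form the block $\{i\}$.

By subadditivity, each $\Delta_i$ contributes at most $4\log(1+t\eta_i)$ to the change of $\Phi_t$ over its block. Apart from these terms, Lemma 5 gives the following bounds.

- A double block decreases $\Phi_t$ by at least $2c$.
- A single block with $tw_i<M$ increases it by at most $8tw_i$.
- An inactive single block with $tw_i\ge M$ increases it by at most $1$.
- An active single block, possible only at $i=N-1$, increases it by at most $1$.

Every active index except possibly $N-1$ belongs to a double block. An inactive index with $tw_i\ge M$ has $t\eta_i>\theta M$, so that $1\le C\log(1+t\eta_i)$. Summation yields

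$$\begin{aligned}\Phi_t(E_N)+c\sum_{i<N}\mathbf 1_{\{tw_i\ge M\}}\le{}&\Phi_t(E_0)+8\sum_{i<N}tw_i\mathbf 1_{\{tw_i<M\}}\\&+C\sum_{i<N}\log(1+t\eta_i)+2\cdot\mathbf 1_{\{tw_{N-1}\ge M\}}.\end{aligned}$$

Let $p\le p_0:=c/(32M)$ and $\gamma_p=p\sin(\pi p)/\pi\in[2p^2/\pi,\,p^2]$. We integrate against $\gamma_pt^{-1-p}dt$, using $\gamma_p\int_0^\infty\log(1+t\sigma)t^{-1-p}dt=\sigma^p$. This gives

$$S_p(E_N)+\frac{\gamma_p}{M^p}\Big(\frac cp-\frac{8M}{1-p}\Big)\sum_{i<N}w_i^p\le S_p(E_0)+C\sum_{i<N}\eta_i^p+2p\,w_{N-1}^p .$$

The coefficient of the sum on the left is at least $cp/(\pi M)$. The last term on the right is at most $\frac12S_p(E_{N-1})$. By induction on $N$, the left side is at most $2\big(S_p(E_0)+C\sum_{i<N}\eta_i^p\big)$, which proves (9). ∎

### 3.3. Convergence below the threshold.

We can now prove the positive result. Put $e_i=\|x_i-x_*\|$.

**THEOREM 7.** *Suppose that Assumptions 1 and 2 hold and $\kappa<\kappa^*$. For every $\tau\in(0,1)$ there is $\epsilon>0$ such that, if $e_0\le\epsilon$ and $\|A_0-U\|\le\epsilon$, the unit-step method with update (2) is well defined and*

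$$B_i\succ0,\qquad\|A_i-U\|\le\tau,\qquad e_{i+1}\le\tau e_i .$$

*If the run does not terminate, then $\sum_i(e_{i+1}/e_i)^p<\infty$ for every $p>0$. In particular, convergence is q-superlinear. Moreover, $e_i\le\exp(-ci^2/n)$ for all large $i$, where $c>0$ depends only on $\kappa$.*

*Proof.* The method is invariant under affine changes of variables. Since $\tau$ is arbitrary, the choice of norm is immaterial. Put $\bar\kappa=(\kappa+\kappa^*)/2$. We may assume that $x_*=0$ and that, for small $x\neq0$, the matrix $G(x)\succeq I$ has condition number at most $\bar\kappa$. The Kantorovich inequality gives

$$\angle(z,G(x)z)\le d:=\arcsin\frac{\bar\kappa-1}{\bar\kappa+1}<\frac\pi{10},$$

because $(\kappa^*-1)/(\kappa^*+1)=\cos(2\pi/5)$. Fix $a=b\in(d,\pi/10)$, so that (6) holds. Decrease $\tau$ until $\tau\le1/2$ and $d+\arcsin\tau\le a$.

Write $E_i=A_i-U$, $G_i=G(x_i)$, and $r_i=\nabla f(x_i)-G_ix_i$. Then $\|r_i\|\le2Le_i^{1+\nu}$, and the step equation has the two forms

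$$B_ix_{i+1}=E_ix_i-r_i,\qquad E_is_i+r_i=-G_ix_{i+1}.\tag{10}$$

Suppose that $e_i,\|E_i\|\le\epsilon_1$, where $\epsilon_1\le\tau$ is sufficiently small. Then $B_i\succeq I/2$, and the first identity gives $e_{i+1}\le\tau e_i$. Thus $e_i/2\le\|s_i\|\le2e_i$ and $\angle(s_i,x_i)\le\arcsin\tau$. Also $\|\bar y_i-Us_i\|\le4Le_i^\nu\|s_i\|$.

If $x_{i+1}\ne0$, both $y_i$ and $(A_i+K(x_{i+1}))s_i$ equal $G_{i+1}s_i+O(\epsilon_1^\nu\|s_i\|)$. Hence Lemma 3 applies, and its projection is a $b$-projection. With $\eta_i=16Le_i^\nu$, we have $\|\Delta_i\|\le\eta_i$ and $\|r_i\|\le\eta_i\|s_i\|$. If also $\|E_{i+1}\|\le\epsilon_1$, the second identity in (10) gives

$$\angle(s_{i+1},E_is_i+r_i)\le\angle(s_{i+1},x_{i+1})+d\le a .$$

Consequently, Proposition 6 applies whenever $\|E_i\|\le\epsilon_1$ for all $i<N$. Taking $p=p_0$, we obtain

$$\|E_N\|^p\le C\Big(n\epsilon^p+\frac{(16L\epsilon^\nu)^p}{1-2^{-\nu p}}\Big)\le\epsilon_1^p$$

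for sufficiently small $\epsilon$. Induction proves the first assertion.

By (10), $e_{i+1}/e_i\le2(w_i+\eta_i)$. Applying (9) from index $m$ onward gives

$$\sum_{i=m}^{m+N-1}\Big(\frac{e_{i+1}}{e_i}\Big)^p\le\frac{C_1}p\Big(n+\sum_{i=m}^{m+N-1}\eta_i^p\Big),\qquad 0<p\le p_0,\tag{11}$$

where $C_1\ge1$ depends only on $\kappa$. Since $\eta_i$ decays geometrically, this proves summability for small $p$, and hence for all $p$.

For fixed $p$, the arithmetic–geometric mean inequality now gives $e_N\le e_0(C/N)^{N/p}$. Choosing $p<\nu$ shows that $\eta_i\le i^{-i}$ for large $i$. Finally, use (11) with $N=m$ large and $p=6C_1n/m$. The sum of the $\eta_i^p$ is at most one, so the terms on the left have mean at most $1/3$. Therefore $e_{2m}\le3^{-m^2/(6C_1n)}e_m$, which proves the rate. ∎

### 3.4. Removing the threshold.

Condition (6) permits any $a<\pi/2$ when $b$ is small. This suggests keeping the current $K$ in the step while freezing it in the update. Superlinear convergence of this variant is to be expected from the splitting methods cited in section 1. Our argument also gives a rate.

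**COROLLARY 8.** *Replace $K(x_{i+1})$ by $K(x_0)$ in (2) and in the definition of $y_i$, but retain $B_i=K(x_i)+A_i$. Under Assumptions 1 and 2, the conclusions of Theorem 7 then hold for every $\kappa$, with $c$ depending on $\mathcal G$.*

*Proof.* There is $\Gamma$ such that $G(x)\preceq\Gamma G(x')$ for all $x,x'\neq x_*$ near $x_*$. Choose coordinates in which $G(x_0)=\Gamma I$. These changes of variables and their inverses are bounded uniformly in $x_0$. Now $I\preceq G_i\preceq\Gamma^2I$, so the angle $d$ in the preceding proof is less than $\pi/2$. Choose $a\in(d,\pi/2)$ and then $b>0$ satisfying (6). The scale vector of Lemma 3 is within angle $O(\epsilon_1^\nu)$ of $G(x_0)s_i=\Gamma s_i$. The rest of the proof is unchanged. ∎

## 4. Failure of superlinear convergence.

In this section $n=2$, $x_*=0$, and $u$ is quadratic. The matrix $K(x)$ is the actual Hessian of $k$, with a one-sided value on the boundary of a piece. No iterate of our examples lies on such a boundary.

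### 4.1. The iteration in the plane.

Since $u$ is quadratic, the secant equation gives $E_{i+1}s_i=0$, where $E_i=A_i-U$. After one step we may therefore write $E_i=\lambda_in_in_i^T$, with $n_i$ a unit normal to $s_{i-1}$.

**LEMMA 9.** *Suppose that $G_i,G_{i+1}\succ0$, that $\nabla f(x_i)=G_ix_i$, and that $|\lambda_i|$ is small. Then*

$$x_{i+1}=\frac{\lambda_i\,n_i^Tx_i}{1+\lambda_in_i^TG_i^{-1}n_i}\,G_i^{-1}n_i .\tag{12}$$

*For update (2), with $z=G_{i+1}^{-1}n_{i+1}$,*

$$\lambda_{i+1}=\frac{\rho_i^2\lambda_i}{1+\lambda_i(n_i^Ts_i)^2/(s_i^TG_{i+1}s_i)},\qquad\rho_i=\frac{n_i^Tz}{n_{i+1}^Tz}.\tag{13}$$

*Proof.* Formula (12) follows from $B_ix_{i+1}=E_ix_i$ and the Sherman–Morrison formula. For (13), abbreviate $G=G_{i+1}$, $s=s_i$, and let $P=I-Gss^T/(s^TGs)$. Substitution of $y_i=Gs$ in (2) gives

$$E_{i+1}=\frac{\lambda_i(Pn_i)(Pn_i)^T}{1+\lambda_i(n_i^Ts)^2/(s^TGs)}.$$

The vector $Pn_i$ is a multiple of $n_{i+1}$. Since $P^Tz=z$, that multiple is $\rho_i$. ∎

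We study this recursion near a cycle of lines. Let

$$l_i=(\cos\psi_i,\sin\psi_i)^T,\qquad\psi_{i+N}=\psi_i+m\pi,\qquad\phi_i=\psi_{i+1}-\psi_i,$$

with any three consecutive lines distinct. Suppose that $f$ is a quadratic form with Hessian $G_i\succ0$ in a sector about $l_i$, and that

$$l_{i-1}^TG_il_{i+1}=0 .\tag{14}$$

Let $p_i$ be the signed angle from the line of $l_i$ to that of $x_i$. Let $q_i$ be the signed angle from the line of $l_{i-1}$ to $n_i^\perp$. Lemma 9 defines an analytic recursion for $(p_i,q_i,\lambda_i)$ near the origin, including at $\lambda_i=0$. In this neighborhood $e_{i+1}/e_i$ is bounded above and below by positive multiples of $|\lambda_i|$.

By (14), $G_i^{-1}=\sum_{j=i\pm1}l_jl_j^T/(l_j^TG_il_j)$. Using this in (12), we find that to first order

$$p_{i+1}=\mu_iq_i,\qquad q_{i+1}=p_i-\beta_i\lambda_i,\qquad\lambda_{i+1}=\rho_i^2\lambda_i,\tag{15}$$

where

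$$\mu_i=\frac{l_{i+1}^TG_il_{i+1}}{l_{i-1}^TG_il_{i-1}},\qquad\beta_i=\frac{\sin\phi_{i-1}\sin\phi_i\sin(\phi_{i-1}+\phi_i)}{l_{i+1}^TG_il_{i+1}},$$

$$|\rho_i|=\left|\frac{\sin(\psi_{i+2}-\psi_{i-1})}{\sin(\psi_{i+2}-\psi_i)}\right|.\tag{16}$$

Formula (16) holds along every nearby orbit with $\lambda=0$, if $\psi_j$ is replaced by the actual angle $\psi_j+p_j$. We write $\Lambda(\psi)=\prod_{i=0}^{N-1}|\rho_i|$. For a constant turning angle $\phi$, each factor is $\sin3\phi/\sin2\phi$, which crosses one at $\phi=\pi/5$.

### 4.2. Piecewise quadratic objectives.

We first show that suitable Hessians can be prescribed along finitely many lines.

**LEMMA 10.** *Fix finitely many distinct lines through the origin and numbers $\kappa_i\in[1,\kappa')$. Let $G_i^\circ$ have eigenvalue $1$ along the $i$th line and $\kappa_i$ across it. There are fixed double sectors about these lines with the following property. For all symmetric $G_i$ sufficiently close to $G_i^\circ$, there is an even $C^1$ function $f$, homogeneous of degree two and with finitely many quadratic pieces, whose Hessian is $G_i$ in the $i$th sector. All Hessian eigenvalues of $f$ lie in an interval $[\omega,\kappa'\omega]$ with $\omega\ge3/4$.*

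*Proof.* Given $\varepsilon>0$, choose an even, compactly supported $C^1$ quadratic spline $\chi$ with

$$\chi(t)=t^2/2\ \text{ near }0,\qquad-\varepsilon\le\chi''\le1 .\tag{17}$$

For instance, on $t\ge0$ let $\chi''$ take the successive values $1,-\varepsilon,\varepsilon,0$, with breakpoints chosen so that $\chi=\chi'=0$ at the last one.

Use coordinates $(\xi,\eta)$ along and across the $i$th line, and put $t=\eta/\xi$. For a compactly supported $C^1$ quadratic spline $g$, the function $\xi^2g(t)$ is even, $C^1$, and piecewise quadratic. Its Hessian is

$$\begin{pmatrix}2g-2tg'+t^2g''&g'-tg''\\ g'-tg''&g''\end{pmatrix}.$$

For $g(t)=(\kappa_i-1)h^2\chi(t/h)$, this is $\operatorname{diag}(0,(\kappa_i-1)\chi''(t/h))+O(h)$. Near the line it equals $G_i^\circ-I$.

Add these functions to $\|x\|^2/2$, taking first $\varepsilon$ and then $h$ small. Their supports meet only at the origin, and the eigenvalue bound holds with room to spare. To perturb $G_i^\circ$, extend each of $1,t,t^2$ from a fixed small interval to a compactly supported spline, and add a small linear combination of these to $g$. ∎

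Next we find a cycle that is neutral for the matrix error.

**LEMMA 11.** *There are cycles of odd length $N$, with all $\phi_i$ arbitrarily close to $\pi/5$, whose $N$ lines are distinct and for which $\Lambda=1$ and $\nabla\Lambda\ne0$. The gradient is taken in $\psi_0,\dots,\psi_{N-1}$.*

*Proof.* Let $m$ be even, $N=5m+1$, and $\phi=m\pi/N<\pi/5$. For $0\le i<N$, put $\psi_i=i\phi$ if $i$ is even and $\psi_i=i\phi+\zeta$ if $i$ is odd. At $\zeta=0$ we have $\Lambda=(\sin3\phi/\sin2\phi)^N>1$. For a fixed small $\zeta=\zeta_0>0$,

$$\log\Lambda=\frac N2\log\frac{\sin^23\phi-\sin^2\zeta_0}{\sin^22\phi}+O(1)\longrightarrow-\infty\qquad(m\to\infty).$$

For large $m$, therefore, $\Lambda=1$ at some $\zeta\in(0,\zeta_0)$. At every odd $j$ with $3\le j\le N-4$,

$$\partial_j\log\Lambda=\cot(3\phi+\zeta)-\cot(3\phi-\zeta)\ne0 .$$

Thus $\{\Lambda=1\}$ is locally a smooth hypersurface whose normal has at least three nonzero entries. It is transverse to every hyperplane $\psi_i-\psi_j\in\pi\mathbb Z$. A nearby point of the hypersurface avoids all these hyperplanes. ∎

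We will use the center manifold theorem for maps [10, Chapter 5] in the following form. Suppose that a smooth family of maps has, at one parameter value, a fixed point with a simple eigenvalue $1$ and all other eigenvalues inside the unit circle. Then nearby maps have locally invariant curves containing all their nearby fixed points. These curves are jointly $C^3$ in the curve variable and the parameter. At the original parameter value, the curve is tangent to the eigenvector for $1$.

**THEOREM 12.** *Fix $\kappa'>\kappa^*$ and Wolfe constants $0<c_1<1/2$, $c_1<c_2<1$. There is a problem (1) in $\mathbb R^2$, with $u=\|x\|^2/4$ and $k$ a strongly convex $C^1$ piecewise quadratic, that satisfies Assumptions 1 and 2 with $\kappa\le\kappa'$ and has the following property.*

*There are $\tau_0>0$ and an open set of initial data $(x_0,A_0)$, whose closure contains $(0,U)$, from which every unit-step run of (2) converges to $0$ with*

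$$\liminf_{i\to\infty}e_{i+1}/e_i\ge\tau_0 .$$

*Along these runs $B_i\succ0$, and every step satisfies the strong Wolfe conditions.*

*Proof.* (i) *Choice of the objective.* Take a cycle from Lemma 11 for which $\kappa_i:=\cot\phi_{i-1}\cot\phi_i$ lies in $(1,\kappa')$ for every $i$. The matrices $G_i^\circ$ of Lemma 10 satisfy (14), and for them

$$\mu_i=\sin2\phi_i/\sin2\phi_{i-1},\qquad\text{so that}\qquad\mu:=\prod_{i=0}^{N-1}\mu_i=1 .$$

We shall make three successively smaller perturbations of the cycle and its Hessians, preserving (14). Lemma 10 realizes the result by a function $f$, and we set $k=f-u$. Homogeneity gives $\nabla f(x)=G(x)x$, so Assumptions 1 and 2 hold. Each $\mu_i$ can be varied freely, by changing $l_{i+1}^TG_il_{i+1}$ while keeping (14) and $l_{i-1}^TG_il_{i-1}$ fixed.

(ii) *The return map.* Write $\pi_0=(p_0,q_0)^T$. The plane $\lambda=0$ is invariant, so $N$ steps have the form

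$$\pi_N=D\pi_0-h\lambda_0+O_2,\qquad\lambda_N=\lambda_0\big(\Lambda^2+g^T\pi_0+g_0\lambda_0+O_2\big),\tag{18}$$

where $O_2$ denotes terms of order at least two. Since $N$ is odd, (15) shows that $D$ has zero diagonal and positive off-diagonal entries, and $D^2=\mu I$. Since all $\beta_i>0$, the vector $h$ is nonnegative and nonzero.

When $\mu=1$, the matrix $D$ has a positive fixed vector, unique up to scale. It generates a positive $N$-periodic solution of $z_{i+1}=\mu_iz_{i-1}$. By the statement following (16), and since $\Lambda=1$,

$$g^T(z_0,z_{-1})^T=2\sum_{i=0}^{N-1}z_i\,\partial_i\log\Lambda .\tag{19}$$

Our first perturbation makes (19) nonzero. This is possible because $\nabla\Lambda\ne0$: change the periodic sequence $z$ slightly and reset $\mu_i=z_{i+1}/z_{i-1}$. We still have $\mu=1$. The vector $(I+D)h$ is positive and fixed by $D$, so $g^T(I+D)h\ne0$.

Our second perturbation decreases $\mu_0$ slightly, so that $\mu<1$. The linearization of (18) now has eigenvalues $\pm\sqrt\mu$ and $1$. The eigenvector for $1$ is $\big(-(I+D)h/(1-\mu),\,1\big)$. On the center manifold, the coefficient of $\lambda_0^2$ in (18) is therefore

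$$\sigma=g_0-\frac{g^T(I+D)h}{1-\mu}.$$

This is nonzero when $\mu$ is sufficiently close to one.

(iii) *An attracting orbit.* Our third perturbation moves one angle $\psi_j$ with $\partial_j\Lambda\ne0$, adjusting the matrices smoothly to preserve (14). We choose its sign so that $\varepsilon=\Lambda^2-1>0$. The invariant curve is a graph over $\lambda$ through the origin, and the return map on it is

$$\lambda\mapsto\lambda\big(1+\varepsilon+\sigma\lambda+O(\lambda^2+\varepsilon|\lambda|)\big).$$

For small $\varepsilon$, this increasing map has a fixed point $\lambda_*=-\varepsilon/\sigma+O(\varepsilon^2)\ne0$, with multiplier $1-\varepsilon+O(\varepsilon^2)$. It attracts every point strictly between $0$ and $\lambda_*$. The other two eigenvalues remain close to $\pm\sqrt\mu$. Hence the fixed point is a sink of the full return map. Its local basin is open and contains states with arbitrarily small nonzero $\lambda$. Since $f$ is even, either sign of $\lambda_*$ is admissible.

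(iv) *Return to the algorithm.* On the attracting orbit, all $\lambda_i$ are nonzero and of order $\varepsilon$. Thus $B_i\succ0$, and $e_{i+1}/e_i=O(\varepsilon)$ converges to a positive periodic sequence. Euler's identity gives $f(x)=\frac12\nabla f(x)^Tx$, whence

$$\frac{f(x_{i+1})-f(x_i)}{\nabla f(x_i)^Ts_i}=\frac12+O(\varepsilon),\qquad\frac{\nabla f(x_{i+1})^Ts_i}{\nabla f(x_i)^Ts_i}=O(\varepsilon).$$

The strong Wolfe conditions follow for small $\varepsilon$.

Finally, consider initial data representing a state of the basin. For all nearby $(x_0,A_0)$, including those with $A_0-U$ of rank two, the first update produces a rank-one error. The resulting state depends continuously on the data, so its run is attracted to the same orbit. By homogeneity we may take $x_0$ arbitrarily small. This gives the required open set. ∎

A linesearch that tries the unit step first, and regularizes only matrices that are not positive definite, follows these runs exactly. This is the strategy used for $B^P$ in [13].

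### 4.3. The critical value and the update $B^M$.

Here we prescribe trajectories and then interpolate them by localized perturbations of a quadratic. This device is familiar from other quasi-Newton counterexamples; see, for example, [11].

**THEOREM 13.** *Consider either update (2) with $\kappa'=\kappa^*$, or update (3) with any $\kappa'>1$. There is a problem (1) in $\mathbb R^2$, with $u=\|x\|^2/4$ and $k$ strongly convex with Lipschitz gradient, that satisfies Assumptions 1 and 2 with $\nu=1$ and $\kappa\le\kappa'$, and has the following properties.*

(i) *There are initial data arbitrarily close to $(0,U)$ from which $e_{i+1}/e_i$ is a constant in $(0,1)$.*

(ii) *Ordinary BFGS is locally q-superlinearly convergent on $f$, for $B_0$ near $I$.*

*Proof.* For $\phi\in(0,\pi/2)$ and small $\omega\ne0$, set

$$\alpha=\phi+\omega,\qquad\tau=\frac{\sin\omega}{\sin\alpha},\qquad\hat\kappa=\cot\phi\cot\alpha,\qquad\lambda=\frac{\tau\cos\phi}{\sin^2\phi}.$$

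Use an orthonormal frame that rotates by $\phi$ at each step. In the $i$th frame prescribe

$$x_i=\tau^ie_0(1,0)^T,\quad\nabla f(x_i)=x_i,\quad G_i=\operatorname{diag}(1,\hat\kappa),\quad n_i=(\sin\alpha,\cos\alpha)^T,\quad\lambda_i=\lambda .$$

Formula (12) gives

$$x_{i+1}=\tau^{i+1}e_0(\cos\phi,\sin\phi)^T,\qquad s_i=-\tau^ie_0\frac{\sin\phi}{\sin\alpha}(\cos\omega,-\sin\omega)^T .$$

Hence $x_{i+1}$ and $n_{i+1}$ have the prescribed form in the next frame. It remains to require $\lambda_{i+1}=\lambda$. For $s=s_i/\|s_i\|$ we compute

$$(n_i^Ts)^2=\sin^2\phi,\qquad s^TG_{i+1}s=\frac{\cos\alpha\sin(\alpha+\phi)}{\sin\phi},$$

$$s^TB_is=\frac{\cos\omega\sin\alpha}{\sin\phi},\qquad|\rho_i|=\frac{|\sin(\alpha+2\phi)|}{\sin(\alpha+\phi)}.$$

For (2), formula (13) turns the requirement into

$$\sin(2\alpha+3\phi)=\tau\cos\phi\,\sin(\alpha+\phi)/\cos\alpha .$$

The implicit function theorem gives a solution $\phi(\omega)$ with $\phi(0)=\pi/5$ and $\phi'(0)=-\frac25(1+\cos\frac\pi5)$. Since $2\phi'(0)+1=-1/\sqrt5$, the number $\hat\kappa$ increases through $\kappa^*$ at $\omega=0$. Thus $1<\hat\kappa<\kappa^*$ for small $\omega<0$.

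For (3), the requirement is $\det B_{i+1}=\det B_i$. By the BFGS determinant formula, this means $s^TG_{i+1}s=s^TB_is$, or

$$\cos\alpha\sin(\alpha+\phi)=\cos\omega\sin\alpha .$$

There is a solution with $\phi(0)=\pi/4$ and $\phi'(0)=-1$. Thus $1<\hat\kappa<\kappa'$ for small $\omega>0$.

In either case take a sequence of such runs with $\omega\to0$ and $|\tau|\le1/2$, starting the $j$th at radius $2^{-j}$. Their initial matrix errors tend to zero. Rotate the runs so that they are pairwise disjoint. Their union accumulates only at the origin.

At each point $x$ of the union, use coordinates $(\xi,\eta)$ along and across $x$, and add to $\frac12\|\cdot\|^2$ the function

$$(\hat\kappa-1)\,\zeta(\xi)\,h^2\chi(\eta/h).$$

Here $\chi$ is as in (17), and $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to one near $\xi=\|x\|$. At $x$ the added function has zero gradient and Hessian $\operatorname{diag}(0,\hat\kappa-1)$. At any point $z$ its Hessian is $\operatorname{diag}(0,(\hat\kappa-1)\zeta\chi'')+O(h)$. Its gradient, and the product of its Hessian with $z$, are both $O(h)$.

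Choose the parameters $\varepsilon$ in (17) small and tending to zero with $x$. Then choose the cutoffs and the numbers $h$ so that the supports are disjoint, avoid the origin, and make all these $O(h)$ terms at most $\min\{\varepsilon,\|z\|^2\}$. The resulting $f$ has bounded Hessians, all at least $\frac34I$, and

$$\|\nabla f(z)-z\|\le\|z\|^2,\qquad\|\nabla^2f(z)z-z\|\le\|z\|^2 .\tag{20}$$

Every limiting Hessian has its eigenvalues in $[1,\kappa']$. Together with (20), this verifies the assumptions for $k=f-u$ and proves (i).

By (20), the assumptions also hold for the splitting $k=0$, $u=f$, $U=I$, for which $\kappa=1$. Update (2) is then ordinary BFGS, and Theorem 7 gives (ii). ∎

### 4.4. A single penalty term.

Instability does not require many pieces. For $R>1$ consider

$$u(\xi,\eta)=\tfrac12(\xi^2+\eta^2),\qquad k(\xi,\eta)=\tfrac12(R^2-1)\max\{0,\xi\}^2 .\tag{21}$$

Here $\kappa\le R$, so Theorem 7 applies when $R<\kappa^*$.

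**PROPOSITION 14.** *If $R>2+\sqrt5$, there is $\tau_0>0$ with the following property. Arbitrarily close to $(0,I)$ there are initial data from which update (2), applied to (21), reaches an index $i$ with $\|A_i-I\|\ge\tau_0$ and $e_{i+1}/e_i\ge\tau_0$. Up to that index, the error at least halves at each step.*

*Proof.* Take the cycle of directions

$$(-1,-R),\quad(1,1),\quad(-1,R),\quad(1,-1).$$

The Hessians alternate between $I$ and $\operatorname{diag}(R^2,1)$, and (14) holds. For $\lambda_i<0$, formula (12) sends each ray to the next with the indicated orientation, so the correct piece is selected. By reflection symmetry, $\mu_i=1$. Formula (16) gives

$$|\rho_i\rho_{i+1}|=\frac{R^2-1}{4R}>1 .$$

Put $d_i=\max\{|p_i|,|q_i|\}$. There are $\Theta>1$ and $C$ such that, whenever $d_i+|\lambda_i|\le\delta$ with $\delta$ small,

$$d_{i+2}\le\tfrac12(1+\Theta)d_i+C|\lambda_i|,\qquad\Theta|\lambda_i|\le|\lambda_{i+2}|\le C|\lambda_i| .$$

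Hence the inequality $d_i\le\Gamma|\lambda_i|$, with $\Gamma=2C/(\Theta-1)$, is preserved over two steps. Start with $d_0=0$ and an arbitrarily small $\lambda_0<0$. Then $|\lambda_i|$ grows geometrically along even indices until $(1+\Gamma)|\lambda_i|>\delta$. At the preceding even index, $|\lambda_i|\ge\delta/(C(1+\Gamma))$. Since $e_{i+1}/e_i$ is comparable to $|\lambda_i|$, both assertions follow for small $\delta$. ∎

For $R=5$, for example, a small matrix error along this cycle is multiplied by about $1.44$ every two steps, however close the iterates are to the solution. No bounded deterioration estimate of the form used in [13] can hold for this problem.

## 5. Conclusion and further developments.

Under Assumptions 1 and 2, a bound $\kappa\le\kappa'$ guarantees local superlinear convergence of unit-step $B^P$ if and only if $\kappa'<1+2/\sqrt5$. Above this value the failure occurs on open sets, already for piecewise quadratics in the plane. No bound greater than one suffices for $B^M$. Freezing the known Hessian inside the $B^P$ update, while retaining it in the step, restores local superlinear convergence for every $\kappa$.

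These are worst-case local results, and particular classes of objectives may admit larger thresholds. For the penalty problem (21), the stability threshold in $R$ lies between $1+2/\sqrt5$ and $2+\sqrt5$; we have not determined it. The corresponding question for exact linesearches also remains open.
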